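# Sharp Generalization and Scaling Laws for Mixture-of-Experts Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, the worst-case risk of least-squares learning with deep Mixture-of-Experts (MoE) Transformers, for $C^\beta$ targets on a $d$-dimensional manifold. The networks have softmax attention, linear top-$k$ routers and bounded weights. For $L$ blocks and $N$ parameters in total, put $V=LN\log N$. We show that the risk on $n$ samples has order $V^{-2\beta/d}+V/n$ whenever $V$ is below a constant multiple of $n$. Both the upper and the lower bound hold for every empirical risk minimizer over finite-precision weights, and over real weights if training points with an unstable forward pass are penalized. The approximation term depends on the *product* of the active budget and the sparsity ratio. Consequently the exact minimax rate is attained with a constant number of active parameters, and a recently proposed bound in terms of active parameters is false. When the router's cost is counted, the optimal compute exponent is $4\beta/(4\beta+3d)$, compared with the exponent $\beta/(\beta+d)$ proposed earlier.

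## 1 Introduction

A sparse MoE Transformer stores $M$ experts in each block and evaluates $k$ of them on each token. It therefore has two sizes: the total parameter count $N$ and the active count $N_{\rm act}\approx(k/M)N$. A scaling theory has to say which combination of these controls (i) approximation, (ii) estimation and (iii) the best use of a compute budget.

Zoubeirou a Mayaki [1] posed these questions for Hölder targets on a $d$-dimensional manifold. Assuming that the router can realize a partition of unity, that paper states the approximation bound

$$\varepsilon^2\lesssim\min\{N_{\rm act}^{-2\beta/d},\,M^{-2\beta/d}\}\tag{1}$$

and, for sequences of length $\ell$, the generalization bound

$$\mathbb E\|\hat T_n-f\|_{L^2(Q)}^2\le\varepsilon^2+\tilde O\Big(\frac{N_{\rm act}+L\ell k\log(eM/k)}{n}\Big).\tag{2}$$

It leaves lower bounds open. Ghosh, Nguyen and Rinaldo [2] have since shown that, for one MoE layer and a fixed design, the estimation error is governed by the total parameter count, up to logarithms. We treat the deep model and find that one quantity,

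$$V=L\,N\log N\asymp L\cdot\frac Mk\cdot N_{\rm act}\cdot\log N,$$

controls both approximation and estimation, with no logarithmic gap.

Our contributions are the following.

- **Approximation with a linear router.** Networks with weights in $[-1,1]$ reach squared uniform error $O(V^{-2\beta/d})$ (Theorem 3.3). The gains from expert size and from expert count multiply, whereas (1) takes the better of the two.
- **A two-sided generalization bound.** The worst-case risk of the estimator itself has order $V^{-2\beta/d}+V/n$ (Theorem 3.5). This replaces (2), which no estimator can satisfy (Corollary 3.6).
- **Optimal scaling laws.** We obtain data, model and compute laws with matching lower bounds (Section 4).

## 2 Related Work

**Statistical theory of sparse routing.** The closest estimation result is [2], which builds on the routing-pattern count of Zhao et al. [3]. It bounds the in-sample error of a single layer by $\tilde O(N/n)$ plus a term involving the Natarajan dimension of the router, and gives a minimax lower bound for linear experts. In a deep Transformer, each router acts on the output of earlier softmax layers. We know no near-linear bound on its Natarajan dimension, and our argument avoids that quantity. He et al. [4] prove oracle bounds for router learning. They also show that top-$k$ classes have infinite sup-norm covering numbers, which rules out a cover of the kind asserted in [1, Lemma 3.7].

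**Approximation by MoE networks.** Kratsios et al. [5] approximate functions of smoothness at most one using small experts and a routing tree. Wang and E [6] assign one expert to each chart of a manifold. For constant experts and Lipschitz targets, [4] gives the rate $(M/k)^{-1/d}$. Jelassi et al. [7] memorize random data with an active budget near the square root of the sample size. Their balance between router and expert cost reappears in our compute law.

**Sharp rates for dense networks.** Havrilla and Liao [8] developed the intrinsic-dimension theory of dense Transformers. Yang, Srebro and Li [9] give nearly tight VC bounds for hard-attention Transformers. Cao, Gao and Yin [10] give upper and minimax lower bounds for dense Transformers on finite vocabularies. For ReLU networks on cubes, optimal approximation rates and regression rates without logarithmic loss appear in [11, 12, 13, 14].

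**Techniques we borrow.** Our construction uses bit extraction [15, 11], the bucketed memory of Vardi, Yehudai and Shamir [16], and a two-step lookup like that of [10]. It also uses a shared codebook of local shapes [17, 18], counted by the method of Kolmogorov and Tikhomirov [19]. Penalizing samples that violate a margin or hidden-state condition goes back to [20, 21]. Lower bounds on least squares through its ability to fit noise are in the spirit of [22].

## 3 MoE Model and Approximation Theory

Let $\mathcal M\subset[0,1]^D$ be a compact $C^1$ submanifold of dimension $d\ge1$. For $\beta>0$ put $\bar\beta=\lceil\beta\rceil-1$. The norm $\|f\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $\bar\beta$ and the $(\beta-\bar\beta)$-Hölder seminorms of those of order $\bar\beta$. For $B\ge1$, let $\mathcal F(B)$ consist of the functions $f:\mathcal M\to[-1,1]$ that have an extension to $\mathbb R^D$ with $\|f\|_{C^\beta}\le B$. We use extensions because a $C^1$ atlas does not define higher smoothness.

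We observe $n$ i.i.d. copies of $(X,Y)$, where $X\sim Q$ lies in $\mathcal M$, $|Y|\le1$ and $\mathbb E[Y\mid X]=f(X)$. Write $\|\cdot\|_Q$ for the $L^2(Q)$ norm, $\mathbb P_n$ for the sample average, and $\|\cdot\|_\infty$ for the largest absolute entry of an array. Call $Q$ *regular* if every ball of radius $\varrho\le1$ centered in $\mathcal M$ has mass at least $c_Q\varrho^d$, for some $c_Q>0$.

**Definition 3.1 (MoE Transformer).** Split $x$ into $\ell$ tokens $x_t\in[0,1]^{D/\ell}$. The matrix $H^{(0)}$ has rows $(x_t,t/\ell,0,\dots,0)\in\mathbb R^{d_{\rm emb}}$. Block $j=1,\dots,L$ performs two updates.

1. **Attention.** $\widetilde H=H^{(j-1)}+\mathrm{MHA}_j(H^{(j-1)})$, where $\mathrm{MHA}_j$ is standard multi-head softmax attention with four $d_{\rm emb}\times d_{\rm emb}$ matrices.
2. **MoE.** For each row $\tilde h_t$, compute $M$ affine logits $s_{j,m}(\tilde h_t)$. Let $\mathcal S$ index the $k$ largest, with ties going to smaller indices, and let $(g_m)_{m\in\mathcal S}$ be their softmax. Set
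$$h_t^{(j)}=\tilde h_t+\sum_{m\in\mathcal S}g_mE_{j,m}(\tilde h_t).$$
Each expert $E_{j,m}$ is a ReLU MLP with $L_{\rm FFN}$ affine layers, hidden width $w$ and $\Pi_{\rm exp}$ parameters.

The output $T_\theta(x)$ is the last coordinate of $h_\ell^{(L)}$, clipped to $[-1,1]$. The parameter $\theta$ ranges over $\Theta=[-\kappa,\kappa]^N$.

This is the model of [1, Definition 3.1] with the usual linear router [23]. The parameter counts are

$$N=L\big(4d_{\rm emb}^2+M(d_{\rm emb}+1)+M\Pi_{\rm exp}\big),\qquad N_{\rm act}=L\big(4d_{\rm emb}^2+k\Pi_{\rm exp}\big).$$

Fix any $a\ge2$. Unless stated otherwise, constants depend only on $(\mathcal M,D,\beta,a)$, and $C_0$ is a sufficiently large integer constant.

**Definition 3.2 (Admissibility and stability).** An architecture is *admissible* if

$$M\ge2k,\quad 2\le L_{\rm FFN}\le a,\quad \max(k,d_{\rm emb})\le aw,\quad L\le(Mw)^a,\quad 1\le\kappa\le N^a,\quad \min(L,d_{\rm emb},w)\ge C_0 .$$

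Fix $R\in[1,N^a]$ and $\gamma=N^{-L}$. We say that $\theta$ is *stable at $x$* if $\|H^{(j)}\|_\infty\le R$ for all $j$ and, at every block and token, each selected logit exceeds each unselected logit by at least $\gamma$. Let $\mathrm{St}(\theta)$ be the set of such $x\in\mathcal M$.

Admissible architectures satisfy $N\asymp LM\Pi_{\rm exp}\asymp(M/k)N_{\rm act}$. Throughout, $V=LN\log N$.

### 3.1 Optimal Approximation Under Hölder Smoothness

**Theorem 3.3.** Let the architecture be admissible and let $Q$ be any distribution on $\mathcal M$. There is a set $Z$ with $Q(Z)\le V^{-1-2\beta/d}$ and the following property. For every $B\ge1$ and $f\in\mathcal F(B)$, some $\theta\in[-1,1]^N$ is stable on $\mathcal M\setminus Z$ and satisfies

$$\sup_{x\in\mathcal M}|T_\theta(x)-f(x)|^2\le CB^2\,V^{-2\beta/d}.$$

**Remark 3.4.** Since $(M/k)N_{\rm act}\ge\max(M,N_{\rm act})$, the theorem implies (1) for admissible architectures. For $k=1$ and $M\asymp N_{\rm act}$ it doubles the exponent. For regular $Q$, the rate cannot be improved, even in $L^2(Q)$, by networks that are stable outside a set of small constant measure (Appendix B.3).

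*Proof sketch.* A bounded number of blocks can do arithmetic on integers of $O(\log N)$ bits, and $L$ blocks can store order $LN$ such integers. We cover $\mathcal M$ by order $LN$ cubes. For each cube we store a Taylor polynomial and the index of a codeword approximating the remainder. The codeword supplies the factor $\log N$. See Appendix C. ∎

### 3.2 A Two-Sided Generalization Bound

Define the *guarded loss*

$$\lambda_\theta(x,y)=\begin{cases}(T_\theta(x)-y)^2,&x\in\mathrm{St}(\theta),\\ 8,&\text{otherwise.}\end{cases}$$

Let $\hat T_n=T_{\hat\theta}$, where $\hat\theta$ is any measurable minimizer of one of the following two kinds.

- **Guarded ERM:** $\hat\theta$ minimizes $\mathbb P_n\lambda_\theta$ over $\Theta$.
- **Finite-precision ERM:** $\hat\theta$ minimizes the ordinary loss $\mathbb P_n(T_\theta(x)-y)^2$ over $\Theta\cap2^{-b}\mathbb Z^N$. Here $b=\lceil C_1L\log N\rceil$ for a sufficiently large constant $C_1$.

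Let $\mathcal R_n$ be the supremum of $\mathbb E\|\hat T_n-f\|_Q^2$ over all laws of $(X,Y)$ with marginal $Q$ and $f\in\mathcal F(B)$.

**Theorem 3.5.** Let the architecture be admissible.

(i) For every $Q$ and every $n$,
$$\mathcal R_n\le C\Big(B^2V^{-2\beta/d}+\frac Vn\Big).$$

(ii) If $Q$ is regular, there are $c,c_0,V_0>0$, depending also on $c_Q$, such that for $V_0\le V\le c_0n$,
$$\mathcal R_n\ge c\Big(V^{-2\beta/d}+\frac Vn\Big).$$

Part (ii) applies to each architecture in this range, whether or not it is tuned to $n$. It shows that surplus experts increase the actual risk, which a minimax bound over $\mathcal F(B)$ cannot show.

**Corollary 3.6 (Failure of the active-parameter bound).** For regular $Q$, no estimator satisfies (2), the bound of [1, Theorem 3.4], for all admissible architectures. This remains true if router parameters are counted in $N_{\rm act}$. If $d>4\beta$, both statements also hold for noiseless labels.

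The proof of (2) in [1] writes the class as a union over routing patterns, each used for all inputs. That union omits the networks whose routing depends on the input.

**Remark 3.7 (Other training rules).** For an arbitrary estimator $\hat\theta\in\Theta$, the bound in (i) holds with the extra term $2\,\mathbb E[\mathbb P_n\lambda_{\hat\theta}-\inf_\theta\mathbb P_n\lambda_\theta]$. For ordinary ERM over real weights, this term is at most 16 times the expected fraction of training inputs at which $\hat\theta$ is unstable.

*Proof sketch of Theorem 3.5.* Part (i) combines Theorem 3.3 with the cover below. The same cover is too small to approximate all of $\mathcal F(1)$ better than Theorem 3.3 does. For the estimation lower bound, we use Theorem 3.3 to fit pure noise, and show that a predictor of small population norm cannot fit it equally well. See Appendix B. ∎

**Lemma 3.8 (Covering on stable inputs).** Consider any architecture, any $\kappa,R\ge1$ and any $\gamma,\delta\in(0,1]$. Put
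$$\eta=(2\kappa RN)^{-CL}\min(\delta/2,\gamma/3),$$
where $C$ is a suitable constant depending only on $L_{\rm FFN}$.

(a) If $\theta,\theta'\in\Theta$ and $\|\theta-\theta'\|_\infty\le\eta$, then $|T_\theta-T_{\theta'}|\le\delta/2$ on $\mathrm{St}(\theta)$.

(b) There are at most $\lceil2\kappa/\eta\rceil^N$ pairs $(g_\nu,U_\nu)$, with $|g_\nu|\le1$ and $U_\nu\subset\mathcal M$ compact, such that every $\theta\in\Theta$ has an index $\nu$ with $\mathrm{St}(\theta)\subset U_\nu$ and $|T_\theta-g_\nu|\le\delta$ on $U_\nu$.

The count does not depend on the sequence length. The proof is in Appendix E.

## 4 Neural Scaling Laws

In this section $B$ and a regular $Q$ are fixed, and constants may depend on them. We enlarge $C_0$ so that $V\ge V_0$. Proofs are in Appendix D.

### 4.1 Data Scaling

**Proposition 4.1.** Every admissible architecture with $V\asymp n^{d/(2\beta+d)}$ attains the minimax rate
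$$\mathcal R_n\asymp n^{-2\beta/(2\beta+d)}.$$
One may take $k=1$, $N_{\rm act}=O(1)$ and $M\asymp n^{d/(2\beta+d)}/\log n$.

### 4.2 Model Scaling

For large $n$ and $V\le n^{d/(2\beta+d)}$, the approximation term dominates, and Theorem 3.5 reads

$$\mathcal R_n\asymp\Big(L\,\frac Mk\,N_{\rm act}\log N\Big)^{-2\beta/d}.$$

At a fixed active budget, the risk thus falls as a power of the number of experts.

### 4.3 Optimizing the Number of Experts

In the range $V\le c_0n$, Theorem 3.5 shows that the minimax order is attained if and only if

$$\frac Mk\asymp\frac{n^{d/(2\beta+d)}}{L\,N_{\rm act}\log n}.$$

With all other hyperparameters fixed, $V$ does not depend on $k$. Activating more experts then adds cost and leaves the order of the risk unchanged.

### 4.4 Compute-Optimal Trade-offs

As in [1], we model compute as the sample size times the cost per token. That paper takes the cost to be $N_{\rm act}$. A linear router scores all $M$ experts, so we also consider
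$$F=N_{\rm act}+LM(d_{\rm emb}+1).$$

**Proposition 4.2.** As $\mathsf C\to\infty$, the smallest value of $\mathcal R_n$ over sample sizes and admissible architectures has the following order.

| Constraint | Optimal risk |
|---|---|
| (a) $nN_{\rm act}\le\mathsf C$ | $\mathsf C^{-2\beta/(2\beta+d)}$ |
| (b) $nF\le\mathsf C$ | $(\mathsf C\sqrt{\log\mathsf C})^{-4\beta/(4\beta+3d)}$ |
| (c) $nF\le\mathsf C$, with $L$ and $M/k$ bounded | $(\mathsf C\log\mathsf C)^{-\beta/(\beta+d)}$ |

The exponent $\beta/(\beta+d)$ of [1] is therefore correct for bounded depth and bounded sparsity. Letting $M/k$ grow gives a strictly larger exponent under either way of counting.

## 5 Discussion and Limitations

The gain from sparsity comes from the relation between $V$ and the cost per token. At bounded depth and bounded sparsity, cost $F$ yields $V\asymp F\log F$. Dividing that cost evenly between router and experts yields $V\asymp F^2\log F$. The number of samples needed for a given accuracy is the same in both cases.

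**Limitations and open problems.** We do not know whether the extra term in Remark 3.7 can be removed for unguarded ERM over real weights. The lower bound does not cover $V>c_0n$, and the factor $L$ in $V$ uses weights with order $L\log N$ bits. Constants depend on the ambient dimension. The model has neither layer normalization nor a causal mask. Finally, the product $nF$ is a proxy for training cost and does not measure the work of finding a minimizer.

## 6 Conclusion

For Hölder regression on a manifold, both parts of the risk of an MoE Transformer are determined by $LN\log N$. Inactive experts contribute fully to approximation and count fully in estimation. Sparse routing leaves the data exponent unchanged and strictly improves the compute exponent at bounded depth.

## Appendix A. Preliminaries

**Maximal inequalities.** If $W_1,\dots,W_{\mathcal N}$ satisfy $\mathbb Ee^{nW_\nu}\le1$, then Jensen's inequality gives
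$$\mathbb E\max_\nu W_\nu\le\frac{\log\mathcal N}{n}.\tag{A.1}$$
We also use Massart's finite-class lemma. If the labels are uniform signs independent of the inputs, and $\mathcal N$ fixed functions $g$ are bounded by $\epsilon$, then
$$\mathbb E\max_g\mathbb P_n[y\,g(x)]\le\epsilon\sqrt{2\log\mathcal N/n}.\tag{A.2}$$

**Geometry.** The manifold $\mathcal M$ is a finite union of bi-Lipschitz images of open subsets of $\mathbb R^d$. Hence, for $0<h\le h'$,
$$\text{the part of $\mathcal M$ in a cube of side $h'$ is covered by $C(h'/h)^d$ cubes of side $h$.}\tag{A.3}$$

**Bumps.** Let $Q$ be regular and $m\ge1$. Using one chart, choose $m$ points of $\mathcal M$ at mutual distance greater than $4\varrho$, where $\varrho=cm^{-1/d}\le1$. Let $A_i$ be the ball of radius $\varrho$ around the $i$th point. Rescaling a fixed smooth bump gives functions $0\le\psi_i\le1$ with disjoint supports and $\psi_i=1$ on $A_i$. For $\omega\in\{\pm1\}^m$ and $\alpha\in(0,1]$, put $f_\omega=\alpha\sum_i\omega_i\psi_i$. There are constants $0<c_1\le1\le C_2$, with $c_1$ depending on $c_Q$, such that
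$$Q(A_i)\ge c_1/m,\qquad\|f_\omega\|_{C^\beta}\le C_2\,\alpha\,m^{\beta/d}.\tag{A.4}$$

**Lemma A.1 (Classical minimax bounds).** For regular $Q$, every estimator has worst-case risk at least $cn^{-2\beta/(2\beta+d)}$ over $\mathcal F(1)$. With noiseless labels, its worst-case risk is at least $cn^{-2\beta/d}$.

*Proof.* We follow Assouad's method [24]. Take $\alpha=m^{-\beta/d}/(2C_2)$. At least $m/2$ indices satisfy $Q(\operatorname{supp}\psi_i)\le2/m$. Let $\omega,\omega'$ differ only at such an index.

In the noisy case take $Y\in\{\pm1\}$ and $m=\lceil(2n)^{d/(2\beta+d)}\rceil$. Signs with means $u$ and $-u$, where $|u|\le1/2$, have Kullback–Leibler divergence at most $4u^2$. The two sample laws thus have divergence at most $8n\alpha^2/m\le1$, and total variation distance at most $1/\sqrt2$. In the noiseless case take $m=4n$. The total variation distance is then at most $2n/m=1/2$.

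Every function $g$ satisfies $\int_{A_i}[(g-\alpha)^2+(g+\alpha)^2]\,dQ\ge2\alpha^2c_1/m$. So the two expected errors on $A_i$ sum to at least $c\alpha^2/m$. Summing over these $i$ and averaging over $\omega$ gives risk at least $c\alpha^2$. ∎

## Appendix B. Proof of Theorem 3.5

Set $\delta=V^{-1-2\beta/d}$. For admissible architectures, the number $\eta$ in Lemma 3.8 is at least $N^{-CL}$. We choose $C_1$ so that $2^{-b}\le\eta$.

### B.1 Reduction to a finite family

For a pair $(g_\nu,U_\nu)$, let $\lambda_\nu(x,y)$ equal $(g_\nu(x)-y)^2$ on $U_\nu$ and $8$ elsewhere. We claim that each estimator has a fixed family of $\mathcal N\le e^{C_3V}$ pairs, and a random index $\hat\nu$, such that
$$|\hat T_n-g_{\hat\nu}|\le\delta\ \text{ on }U_{\hat\nu},\qquad\mathbb P_n\lambda_{\hat\nu}\le\inf_{\theta\in\Theta}\mathbb P_n\lambda_\theta+4\delta.\tag{B.1}$$

For guarded ERM, apply Lemma 3.8(b) to $\hat\theta$. On $U_{\hat\nu}$ we have $\lambda_{\hat\nu}\le(\hat T_n-y)^2+4\delta\le\lambda_{\hat\theta}+4\delta$. Off $U_{\hat\nu}$ both losses equal 8.

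For finite-precision ERM, use the pairs $(T_\theta,\mathcal M)$ with $\theta$ on the grid. There are at most $(2^{b+1}\kappa+1)^N\le e^{CV}$ of them. Round any $\theta\in\Theta$ toward zero to a grid point $\theta'$. Lemma 3.8(a) gives $(T_{\theta'}-y)^2\le\lambda_\theta+2\delta$ everywhere, and (B.1) follows.

### B.2 Upper bound

Let $e_\nu=(g_\nu-y)^2-(f-y)^2$ on $U_\nu$ and $e_\nu=4$ elsewhere. Then $|e_\nu|\le4$ and $e_\nu\le\lambda_\nu-(f-y)^2$. Its mean is
$$\mu_\nu=\int_{U_\nu}(g_\nu-f)^2\,dQ+4Q(U_\nu^c).$$
On $U_\nu$ we have $e_\nu=(g_\nu-f)(g_\nu+f-2y)$, so $\mathbb Ee_\nu^2\le16\mu_\nu$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E\exp(-e_\nu/32)\le\exp(-\mu_\nu/64)$.

Apply (A.1) to $W_\nu=\mu_\nu/64-\mathbb P_ne_\nu/32$, and then use (B.1):
$$\mathbb E\mu_{\hat\nu}\le2\,\mathbb E\,\mathbb P_ne_{\hat\nu}+\frac{64C_3V}{n}\le2\inf_\theta\big\{\|T_\theta-f\|_Q^2+8Q(\mathrm{St}(\theta)^c)\big\}+8\delta+\frac{64C_3V}{n}.$$
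Theorem 3.3 now gives
$$\mathbb E\mu_{\hat\nu}\le C\big(B^2V^{-2\beta/d}+V/n\big).\tag{B.2}$$
Since $\|\hat T_n-f\|_Q^2\le\mu_{\hat\nu}+4\delta$, part (i) follows.

For an arbitrary $\hat\theta$, its excess guarded loss is added to the right side of the second inequality in (B.1). The guarded loss dominates the ordinary loss and exceeds it by at most $8\cdot\mathbf 1\{x\notin\mathrm{St}(\theta)\}$. These two facts give Remark 3.7.

### B.3 Lower bound: the approximation term

Use the bumps with $m=\lceil17C_3V\rceil$ and $\alpha=m^{-\beta/d}/C_2$, so that $f_\omega\in\mathcal F(1)$. Call $\nu$ *full* if $Q(U_\nu^c)\le c_1/4$.

For a full $\nu$, at least $m/2$ indices satisfy $Q(A_i\cap U_\nu)\ge c_1/(2m)$. For each of them, at least one choice of $\omega_i$ gives
$$\int_{A_i\cap U_\nu}(g_\nu-\alpha\omega_i)^2\,dQ\ge\frac{c_1\alpha^2}{2m}.$$
By Hoeffding's inequality, a uniformly random $\omega$ makes such a choice at $m/8$ or more indices, except with probability $e^{-m/16}$. Since $\mathcal Ne^{-m/16}<1$, some $\omega$ satisfies
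$$\int_{U_\nu}(g_\nu-f_\omega)^2\,dQ\ge c_1\alpha^2/16\quad\text{for every full }\nu.\tag{B.3}$$
With the cover of Lemma 3.8, this proves the last claim of Remark 3.4.

Take $Y=f_\omega(X)$. If $V_0$ is large and $c_0$ is small, (B.2) with $B=1$ gives $\mathbb EQ(U_{\hat\nu}^c)\le c_1/8$. By Markov's inequality, $\hat\nu$ is full with probability at least $1/2$. Therefore, for large $V_0$,
$$\mathcal R_n\ge\tfrac12\big(c_1\alpha^2/16-4\delta\big)\ge cV^{-2\beta/d}.$$

### B.4 Lower bound: the estimation term

By B.3 we may assume $V/n\ge C_4V^{-2\beta/d}$, where $C_4\ge1$ is a constant chosen below. In particular $\delta\le1/n$. Let $Y$ be a uniform sign independent of $X$, so that $f=0$.

**Step 1: some network fits the noise.** Put
$$\zeta=\sqrt{c_1}/8,\qquad m=\lceil c_2V\rceil,\qquad\alpha=(\zeta/2)\sqrt{m/n}.$$
Taking $c_0$ small ensures $m\le c_1n$. Theorem 3.3 and (A.4) give networks $T_\omega$, all stable outside one set $Z$, with
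$$\sup_{\mathcal M}|T_\omega-f_\omega|\le C\max\{V^{-\beta/d},\ \alpha(m/V)^{\beta/d}\}\le\zeta\alpha.$$
For the last inequality, first take $c_2$ small and then take $V_0$ and $C_4$ large.

Let $S_i=n\mathbb P_n[y\psi_i]$. Then $v_i:=\mathbb ES_i^2\ge c_1n/m\ge1$ and $\mathbb ES_i^4\le3v_i^2+v_i\le4v_i^2$. Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt{v_i}/2$. Hence
$$\mathbb E\max_\omega\mathbb P_n[yf_\omega]=\frac\alpha n\sum_i\mathbb E|S_i|\ge4\zeta\alpha\sqrt{m/n}.$$
By (A.2), replacing $f_\omega$ with $T_\omega$ loses at most $2\zeta\alpha\sqrt{m/n}$. Since $|T_\omega|\le2\alpha$, its guarded loss is at most $1-2yT_\omega+4\alpha^2+8\cdot\mathbf 1_Z$. Thus
$$\mathbb E\inf_\theta\mathbb P_n\lambda_\theta\le1-4\zeta\alpha\sqrt{m/n}+4\alpha^2+8\delta=1-\zeta^2m/n+8\delta.$$

**Step 2: fitting the noise forces a large norm.** Put $\bar g_\nu=g_\nu\mathbf 1_{U_\nu}$. Pointwise, $\lambda_\nu\ge1-2y\bar g_\nu$. For large $V_0$, Step 1 and (B.1) give
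$$\mathbb E\,\mathbb P_n[y\bar g_{\hat\nu}]\ge\frac{\zeta^2m}{2n}-6\delta\ge c_3\frac Vn .$$
For any $t>0$, the bound $|\bar g_\nu|\le1$ implies
$$\mathbb Ee^{tY\bar g_\nu(X)}=\mathbb E\cosh(t\bar g_\nu(X))\le\exp\big(e^t\|\bar g_\nu\|_Q^2\big).$$
By (A.1),
$$t\,c_3V/n\le e^t\,\mathbb E\|\bar g_{\hat\nu}\|_Q^2+C_3V/n.$$
Choosing $t=2C_3/c_3$ gives $\mathbb E\|\bar g_{\hat\nu}\|_Q^2\ge e^{-t}C_3V/n$. Finally, $\|\hat T_n\|_Q^2\ge\|\bar g_{\hat\nu}\|_Q^2-2\delta$ and $\delta\le1/n$. So $\mathcal R_n\ge cV/n$ for large $V_0$. Together with B.3, this proves (ii). ∎

## Appendix C. Proof of Theorem 3.3

We first write the approximant as a program that may use large weights. We then convert it to a Transformer with weights in $[-1,1]$.

### C.1 Routed programs

Write $\sigma$ for the ReLU, and put
$$M'=\lfloor M/k\rfloor\ge2,\qquad r=\lfloor\min(d_{\rm emb}/2,\,w/4)\rfloor\asymp d_{\rm emb},\qquad q=\max(M',\lfloor w/4\rfloor).$$
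Admissibility gives $Mw\le2aM'w^2\lesssim q^3$ and $N\lesssim(Mw)^{a+2}$. Hence $\log q\asymp\log(Mw)\asymp\log N$.

A *layer* acts on a vector $z\in\mathbb R^r$ of *registers* by
$$z\mapsto z+\sum_{i=1}^k\Phi_{g,i}(z).$$
Here the *group* $g$ is the first maximizer among at most $M'$ affine scores $s_g(z)$. Each $\Phi_{g,i}$ is a ReLU MLP of depth $L_{\rm FFN}$ and width at most $w/2$. Shallower MLPs are allowed, since nonnegative activations pass unchanged through identity layers. The *margin* is the gap between the two largest scores, or $+\infty$ if there is one group. A *program* is a sequence of layers.

Call a number *short* if its absolute value is at most $N^{O(1)}$. All weights and register contents below are short. Implied constants in each lemma depend on the exponents in its hypotheses. They never depend on $C_0$ or on the integer $S$ introduced below.

Because $u=\sigma(u)-\sigma(-u)$, a one-group layer can clear any set of registers. It can also replace a register by an affine function of the registers, or by the ReLU of one. Our programs use $O(1)$ working registers and at most $3r/4$ scratch registers, which fit when $C_0$ is large.

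**Lemma C.1 (Rounding).** From a short real $v\ge0$, a program of $O(1)$ layers computes an integer $j\ge0$ with $j\le v\le j+1$. Its margins are at least $N^{-O(1)}\operatorname{dist}(v,\mathbb Z)$.

*Proof.* First let $v\in[0,q]$. If $q=M'$, use the scores
$$s_g=gv-g(g+1)/2,\qquad g=0,\dots,q-1,\tag{C.1}$$
and let group $g$ write the constant $g$. Since $s_g-s_{g-1}=v-g$, the selected group satisfies $g\le v\le g+1$, with margin at least $\operatorname{dist}(v,\mathbb Z)$.

Otherwise $q\le w/4$. One hidden layer then computes any continuous piecewise linear function on $[0,q]$ with at most $q$ breakpoints. First compute $\chi(v)=(-1)^{\lfloor v\rfloor}\operatorname{dist}(v,\mathbb Z)$. Then use two groups, with scores $\chi$ and $-\chi$. The first writes a continuous piecewise linear function equal to $j$ on $[j,j+1]\cap[0,q]$ for each even $j\le q$. The second does the same for odd $j$. If $v$ is an integer, the first group is selected and its answer is valid. The margin is $2\operatorname{dist}(v,\mathbb Z)$.

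In general $v\in[0,q^p]$ with $p=O(1)$. Round $v/q^{p-1}$ to $j$, and continue with the remainder $v-jq^{p-1}\in[0,q^{p-1}]$. The answer is the sum of the amounts subtracted. Each number rounded has the form $(v-\text{integer})/q^i$, so its distance to $\mathbb Z$ is at least $q^{-p}\operatorname{dist}(v,\mathbb Z)$. ∎

Rounding $(u+\frac12)/m$ gives exact division with remainder of a short integer $u\ge0$ by a fixed short integer $m\ge1$. The margins are at least $N^{-O(1)}$.

**Lemma C.2 (Step functions).** There is an integer $P\asymp M\Pi_{\rm exp}$, with $P\le M\Pi_{\rm exp}$, for which the following holds. Take at most $P$ disjoint intervals $[l_i,l_i')$ with short integer endpoints, and values $z_i\in[0,1]$. On a short integer input $u$, three layers add $\sum_iz_i\mathbf 1\{l_i\le u<l_i'\}$ to a register, with margins at least $1/2$.

*Proof.* For integers $u$ and $l\le l'$, and for $z\in[0,1]$,
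$$z\,\mathbf 1\{l\le u<l'\}=\sigma(u-l+z)-\sigma(u-l)-\sigma(u-l'+z)+\sigma(u-l').\tag{C.2}$$
Let $r'=\lfloor r/4\rfloor$ if $L_{\rm FFN}=2$, and $r'=\lfloor w/8\rfloor$ otherwise. Put $P=M'k\lfloor w/10\rfloor r'$. This has the stated order, because $\Pi_{\rm exp}\asymp wd_{\rm emb}$ in the first case and $\Pi_{\rm exp}\asymp w^2$ in the second.

Pad the list to $P$ intervals using the value zero. Sort it and cut it into runs of $r'$ intervals. Give $\lfloor w/10\rfloor$ consecutive runs to each $\Phi_{g,i}$, in lexicographic order of $(g,i)$.

Let $\tau_g$ be the smallest endpoint held by group $g$. Use the scores $s_1=0$ and $s_g=s_{g-1}+u-\tau_g+\frac12$. The increments decrease in $g$ and have absolute value at least $1/2$. So the margin is at least $1/2$, and if $u$ lies in one of the intervals, the group holding it is selected.

Suppose $L_{\rm FFN}=2$. For each run, four hidden neurons compute the indicator of its convex hull, by (C.2) with $z=1$. The output weights multiply this indicator by the run's $r'$ triples $(l_i,l_i',z_i)$ and write them to $3r'$ empty scratch registers. The hulls are disjoint, so at most one run is written. A second layer sums (C.2) over the stored triples, using $4r'$ neurons. A zero triple contributes zero. A third layer clears the scratch registers.

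If $L_{\rm FFN}\ge3$, the first two steps take place in two hidden layers of $\Phi_{g,i}$. Two extra neurons carry $u$. The triples enter the second hidden layer affinely, so they need no registers. ∎

After shifting and scaling the values, Lemma C.2 evaluates any table with at most $P$ short integer keys and short values in $O(1)$ layers.

It follows that short integers can be multiplied in $O(1)$ layers, with margins at least $N^{-O(1)}$. Split their positive and negative parts into $O(1)$ digits in base $\lfloor\sqrt P\rfloor$. Look up the product of each pair of digits, and combine the results affinely.

**Lemma C.3 (Large tables).** Let $S\ge1$ be an integer. A table with at most $S^2P$ short integer keys and short integer values can be evaluated on its keys in $O(S)$ layers, with margins at least $N^{-O(S)}$.

*Proof.* After a shift, keys and values lie in $\{0,\dots,A-1\}$ for a short integer $A\ge2$. Sort the keys and cut them into at most $SP$ buckets of size at most $S$. List a bucket as $(\text{key}_1,\text{value}_1,\text{key}_2,\dots)$, and pad with zeros to get digits $\chi_1,\dots,\chi_{2S}$. Encode the bucket by
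$$z=\sum_{i=1}^{2S}\chi_iA^{-i}+\tfrac12A^{-2S}\in(0,1).$$
The buckets occupy disjoint intervals of keys. Thus $S$ applications of Lemma C.2 load the code of the bucket containing the query $u$.

Now repeatedly round $Az$ and replace $z$ by $Az-\lfloor Az\rfloor$. This returns $\chi_1,\dots,\chi_{2S}$ in order. Each number rounded is at distance at least $A^{-2S}/2$ from $\mathbb Z$. After each pair of digits, add $\sigma(\text{value}-A|u-\text{key}|)$ to the answer. This term is the value if the key equals $u$, and zero otherwise. ∎

### C.2 Conversion to a Transformer

**Lemma C.4.** Suppose a program of $\Lambda\ge1$ layers starts from $(x/\ell^2,0)$ and has short weights and register contents for all $x\in\mathcal M$. Suppose it ends with an integer $y(x)\in[0,\bar y]$, where $\bar y\ge1$ is short. Then $O(\Lambda)$ blocks, with weights and hidden states in $[-1,1]$, compute $2y(x)/\bar y-1$. Wherever the program's margins are at least $N^{-O(\Lambda)}$, so are the blocks' routing margins.

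*Proof.* Reserve separate coordinates for the embedded token, $D$ slots, the $r$ registers, one spare value and the output. Attention is zero except in block 2. To apply a single MLP, we use $k$ copies of it with logit $0$ and give all other experts logit $-1$.

**Step 1: gathering the tokens.** For token $t$, block 1 writes to slot $(t',i)$ the number
$$\sigma(u+v)-\sigma(u)-\sigma(u)+\sigma(u-v)=\max(v-|u|,0),\qquad u=\frac{t-t'}{\ell},\quad v=\frac{x_{t,i}}{\ell}.$$
This equals $\mathbf 1\{t=t'\}x_{t,i}/\ell$. Block 2 has zero experts, zero query and key matrices, and the identity as value matrix. Its attention averages the tokens, and its output matrix copies the averaged slots to the registers. Every token now has registers $(x/\ell^2,0)$, and all later blocks act identically on the tokens.

**Step 2: rescaling.** Take a short $K\ge\bar y$ that bounds the register contents and the weights of all $k\Phi_{g,i}$, $s_g$ and $s_g-1$. Put $\rho=K^{-L_{\rm FFN}}$. After layer $j$ of the program, the Transformer will hold $h=\rho^jz$ in its registers.

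To simulate layer $j$, assign $k$ consecutive experts to each group, in order. Give them the common logit $K^{-1}\rho^{j-1}s_g(\rho^{1-j}h)$. Unassigned experts use the score of the first group minus one, scaled in the same way. The top-$k$ rule then selects exactly the program's group, including at ties, with gates $1/k$. Let the $i$th expert of group $g$ be
$$h\mapsto(\rho-1)h+k\rho^j\,\Phi_{g,i}(\rho^{1-j}h).$$
The residual update gives $\rho^j(z+\sum_i\Phi_{g,i}(z))$, as required.

The first term of the expert uses $2r\le w/2$ neurons. For the second, divide each weight matrix of $k\Phi_{g,i}$ by $K$, and multiply its $p$th bias by $\rho^{j-1}K^{-p}$. Homogeneity of $\sigma$ shows that this gives the stated function. All weights and states lie in $[-1,1]$. The routing margin is at least $K^{-1}\rho^{j-1}$ times the smaller of $1$ and the program's margin.

**Step 3: restoring the scale.** One register now holds $\rho^\Lambda y$, where $\rho^\Lambda\le1/\bar y$. We produce $y/\bar y$ in one of two ways.

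If $w\ge M'$, then $\log w\asymp\log N$. A block with $w$ parallel neurons multiplies a nonnegative coordinate by any prescribed factor in $[1,w]$. So $O(\Lambda)$ blocks suffice.

If $M'>w$, then $q=M'$. Read the $O(1)$ base-$q$ digits of $y$, starting with the highest. At digit $i$, the register holds $\rho^\Lambda y'$ with $y'=y\bmod q^{i+1}$. Use the scores (C.1) at $v=(y'+\frac12)/q^i$, multiplied by $\rho^\Lambda q^{-2}$, and treat unassigned experts as in Step 2. The weights lie in $[-1,1]$ and the margin is at least $\rho^\Lambda q^{-i-2}/2$. The experts of group $g$ are constant: they subtract $\rho^\Lambda gq^i$ from the register and add $gq^i/\bar y$ to the spare coordinate. Groups with $gq^i>\bar y$ are never selected, and their experts are set to zero.

A final block takes $u=y/\bar y$ and writes $\sigma(u)+\sigma(u)-1$ to the output coordinate. ∎

### C.3 A codebook for local remainders

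Dyadic cubes are half-open, and those of level $j$ have side $2^{-j}$.

**Lemma C.5.** Fix $A,B_0\ge1$. There is $C_*=C_*(A,B_0,D,\beta)$ such that, for every $J\ge1$, some family $\mathcal C_J$ of at most $\exp(C_*2^{Jd})$ functions bounded by $C_*$ has the following property. Suppose $\|g\|_{C^\beta([0,1]^D)}\le B_0$, and $\Omega\subset[0,1)^D$ meets at most $A2^{jd}$ cubes of level $j$ for every $0\le j\le J$. Then some $\phi\in\mathcal C_J$ satisfies $|g-\phi|\le C_*2^{-J\beta}$ on every level-$J$ cube meeting $\Omega$.

*Proof.* For a cube $I$ of level $j$ with lower corner $x_I$, put $g_I(v)=2^{j\beta}g(x_I+2^{-j}v)$. Let $p_I$ be its Taylor polynomial of degree $\bar\beta$ at $0$, with coefficients rounded to integers. Taylor's theorem gives $|g_I-p_I|\le C$ on $[0,1]^D$.

If $I$ is the child of $I'$ in position $\epsilon\in\{0,1\}^D$, then $g_I(v)=2^\beta g_{I'}((\epsilon+v)/2)$. So the polynomial $p_I(v)-2^\beta p_{I'}((\epsilon+v)/2)$ is bounded on the unit cube, and therefore has bounded coefficients. Given $p_{I'}$ and $\epsilon$, there are thus at most a constant number $C'$ of possibilities for $p_I$. The same bound holds at the root.

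The cubes of level at most $J$ that meet $\Omega$ form a tree with at most $2A2^{Jd}$ nodes. Describe it in breadth-first order. For each node, record one of $C'$ choices of polynomial and one of $2^{2^D}$ sets of children. This shows that at most $\exp(C_*2^{Jd})$ labeled trees arise from all pairs $(g,\Omega)$.

To each tree that arises, associate the function equal to $2^{-J\beta}p_I(2^J(\cdot-x_I))$ on its level-$J$ cubes $I$, and to zero elsewhere. These functions form $\mathcal C_J$. ∎

### C.4 The approximant

Let $\delta=V^{-1-2\beta/d}$ and $S=\lfloor cL\rfloor$, where the constant $c\in(0,1)$ is fixed at the end.

**Step 1: rounding the input.** Choose a short power of two $G_*\ge N^3$ with $G_*^{-\min(1,\beta)}\le V^{-\beta/d}$. For $\tau\in[0,1]$, let $Z$ be the set of $x\in\mathcal M$ for which some coordinate of $G_*x+\tau\mathbf 1$ is within $\delta/(2D)$ of an integer. The average of $Q(Z)$ over $\tau$ is at most $\delta$. Fix $\tau$ with $Q(Z)\le\delta$. This choice does not depend on $f$ or $B$.

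Round the coordinates of $G_*x+\tau\mathbf 1$ by Lemma C.1, and call the result $G_*\bar x$. Then $\|\bar x-x\|_\infty\le1/G_*$ for every $x\in\mathcal M$. Outside $Z$, the margins are at least $N^{-O(1)}$.

Let $\bar{\mathcal M}\subset[0,2)^D$ be the set of all such $\bar x$. By (A.3) there is a constant $A$ with the following property. For dyadic lengths $1/G_*\le h\le h'\le2$, the part of $\bar{\mathcal M}$ in a dyadic cube of side $h'$ meets at most $A(h'/h)^d$ dyadic cubes of side $h$.

If $B>V^{\beta/d}$, the network with zero experts and constant routing proves the theorem. Otherwise, replace $B$ by $\lceil B\rceil$, which is a short integer. Extend $f$ to $\mathbb R^D$ with norm at most $B$.

**Step 2: Taylor polynomials.** Let $G$ be the largest power of two with $A(2G)^d\le S^2P$. Then $G^d\asymp LN$, and $1\le G\le N^2$ for large $C_0$. At most $S^2P$ dyadic cubes $I$ of side $1/G$ meet $\bar{\mathcal M}$.

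Put $\Gamma=\lceil G^\beta\rceil$. For each such cube, write
$$\frac\Gamma B\,f(x_I+v/G)=p_I(v)+g_I(v),$$
where $p_I$ is the Taylor polynomial of degree $\bar\beta$ of the left side at $0$, with coefficients rounded to integers. These coefficients are short. Taylor's theorem gives $\|g_I\|_{C^\beta([0,1]^D)}\le B_0$ for a constant $B_0$.

**Step 3: codewords.** Let $J$ be the largest integer with $\exp(C_*2^{Jd})\le\sqrt P$, so that $2^{Jd}\asymp\log N$. Put $G'=2^{J\lceil\beta\rceil}$, which is polylogarithmic in $N$. For large $C_0$ we have $J\ge1$, $(G')^D\le\sqrt P$ and $GG'\le G_*$.

Apply Lemma C.5 to $g_I$ and $\Omega=G(\bar{\mathcal M}\cap I-x_I)$ to obtain $\phi_I\in\mathcal C_J$. For $\bar x\in I$, define
$$v=G(\bar x-x_I),\qquad v'=\frac{\lfloor G'v\rfloor}{G'},\qquad\tilde f(x)=\frac B\Gamma\Big(p_I(v)+\frac{\lfloor G'\phi_I(v')\rfloor}{G'}\Big).$$
The points $v$ and $v'$ lie in the same level-$J$ cube, and $(G')^{-\min(1,\beta)}\le2^{-J\beta}$. Hence, for every $x\in\mathcal M$,
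$$|\tilde f(x)-f(x)|\le CB\big(G_*^{-\min(1,\beta)}+G^{-\beta}2^{-J\beta}\big)\le CB\,(LN\log N)^{-\beta/d}.\tag{C.3}$$

**Step 4: evaluation.** A program evaluates $\tilde f$ as follows.

1. From $G_*\bar x$, integer division gives the integer vectors $Gx_I$, $G_*v$ and $G'v'$. A vector of boundedly many short integers can be packed affinely into one short key.
2. A bounded number of applications of Lemma C.3, with key $Gx_I$, give the coefficients of $p_I$ and the index of $\phi_I$.
3. One table with $|\mathcal C_J|(G')^D\le P$ entries gives $\lfloor G'\phi_I(v')\rfloor$.
4. With $y_0=\Gamma G_*^{\bar\beta+1}$, a bounded number of multiplications and affine operations give the integer $y_0\tilde f(x)$.
5. Two ReLUs clip $y_0\tilde f(x)+y_0$ to $[0,2y_0]$.

The program has $O(S)$ layers, and its margins outside $Z$ are at least $N^{-O(S)}$. Apply Lemma C.4 with $\bar y=2y_0$. We obtain at most $C_5S$ blocks that compute $\tilde f$ clipped to $[-1,1]$, with routing margins at least $N^{-C_5S}$ outside $Z$. The constant $C_5>1$ does not depend on $c$ or $C_0$.

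Choose $c=1/C_5$, and then take $C_0$ large enough that $S\ge1$ and all the conditions above hold. Pad to $L$ blocks using zero experts and constant routing. The resulting network has weights in $[-1,1]$ and is stable outside $Z$. Clipping does not increase the error in (C.3), which proves the theorem. ∎

## Appendix D. Proofs of the Scaling Laws

We use three admissible families. All have $k=1$, $L=d_{\rm emb}=C_0$, $L_{\rm FFN}=2$ and $\kappa=R=1$.

- **Family A:** $w=C_0$ and $M\to\infty$. Here $N_{\rm act}=O(1)$ and $V\asymp M\log M$.
- **Family B:** $M=w\to\infty$. Here $F\asymp w$ and $V\asymp F^2\log F$.
- **Family C:** $M=2$ and $w\to\infty$. Here $F\asymp w$ and $V\asymp F\log F$.

**Proof of Corollary 3.6.** In Family A take $M=\lceil n^{d/(2\beta)}\rceil$. Theorem 3.3 gives $\varepsilon^2\lesssim1/n$, so (2) would give risk $\tilde O(1/n)$. If the router is counted as active, use Family B with $w=\lceil n^{d/(4\beta+d)}\rceil$. Then (2) would give risk $\tilde O(n^{-4\beta/(4\beta+d)})$. Both exponents exceed $2\beta/(2\beta+d)$, and both exceed $2\beta/d$ when $d>4\beta$. This contradicts Lemma A.1. ∎

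**Proof of Proposition 4.1.** Combine Theorem 3.5(i) with Lemma A.1. Family A gives the last statement. ∎

**Proof of Proposition 4.2.** Suppose $\mathcal R_n\le u$, where $u$ is small. Then
$$n\gtrsim u^{-(2\beta+d)/(2\beta)},\qquad V\gtrsim u^{-d/(2\beta)}.\tag{D.1}$$
The first bound is Lemma A.1. The second follows from Theorem 3.5(ii) if $V\le c_0n$, and from the first bound otherwise. Conversely, Theorem 3.5(i) gives risk $O(u)$ when $n$ and $V$ have the orders in (D.1). It remains to find the least cost per token for a given $V$.

(a) The cost is at least 1, and Family A has constant cost. The budget needed is $\mathsf C\asymp u^{-(2\beta+d)/(2\beta)}$.

(b) Both $LM$ and $L\Pi_{\rm exp}$ are at most $F$. Hence $LN\lesssim F^2$ and $V\lesssim F^2\log F$. Family B attains this order. The budget needed is $\mathsf C\asymp u^{-(4\beta+3d)/(4\beta)}/\sqrt{\log(1/u)}$.

(c) Here $N_{\rm act}\le F\le N\lesssim N_{\rm act}$, so $V\asymp F\log F$, as in Family C. The budget needed is $\mathsf C\asymp u^{-(\beta+d)/\beta}/\log(1/u)$.

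Solving each relation for $u$ gives the table. ∎

## Appendix E. Proof of Lemma 3.8

**Step 1: one block with fixed selections.** The derivative of $p=\operatorname{softmax}(s)$ in direction $u$ has entries $p_i(u_i-\sum_jp_ju_j)$. Its $\ell_1$ norm is at most $2\|u\|_\infty$. Therefore, whatever the number of terms,
$$\Big|\sum_i\operatorname{softmax}(s)_iv_i-\sum_i\operatorname{softmax}(s')_iv_i'\Big|\le\|v-v'\|_\infty+2\|v\|_\infty\|s-s'\|_\infty.$$

Fix the selected set at each token. A block is then a composition of $O(L_{\rm FFN})$ maps of four types: sums, ReLUs, softmax averages, and matrix products with inner dimension at most $N$. On inputs bounded by $A\ge2N$, each such map is bounded by $A^3$ and is $A^3$-Lipschitz in the entrywise norm.

Hence the block's logits and output are $K$-Lipschitz in $(H,\theta)$ on $\{\|H\|_\infty\le R+1\}\times\Theta$. Here $K=(2\kappa RN)^C$, and $C$ depends only on $L_{\rm FFN}$. We use this $C$ in the definition of $\eta$.

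**Step 2: induction over blocks.** Let $x\in\mathrm{St}(\theta)$ and $\|\theta-\theta'\|_\infty\le\eta$. Suppose the two inputs to block $j$ differ by at most $K^{j-1}\eta\le1$. Both are then bounded by $R+1$, so the logits differ by at most $K^j\eta\le\gamma/3$. Since $\theta$ has margin $\gamma$, the two networks select the same experts. Their block outputs therefore differ by at most $K^j\eta$. At $j=L$ this proves (a).

**Step 3: the cover.** For each choice of all the selected sets, the forward pass is continuous in $(\theta,x)$. The stability inequalities define a closed set on which this pass agrees with the true one. The set of stable pairs is a finite union of such sets, so it is compact, and $T_\theta(x)$ is continuous on it. In particular, the guarded loss is lower semicontinuous and has a minimizer.

Cover $\Theta$ by $\lceil2\kappa/\eta\rceil^N$ closed cubes $\Theta_\nu\subset\Theta$ of side at most $\eta$. Choose $\theta_\nu\in\Theta_\nu$, and put
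$$g_\nu=T_{\theta_\nu},\qquad U_\nu=\bigcup_{\theta\in\Theta_\nu}\mathrm{St}(\theta).$$
The set $U_\nu$ is a projection of a compact set, so it is compact. If $x\in U_\nu$, some $\theta^*\in\Theta_\nu$ is stable at $x$. For any $\theta\in\Theta_\nu$, part (a) puts both $T_\theta(x)$ and $g_\nu(x)$ within $\delta/2$ of $T_{\theta^*}(x)$. This proves (b). ∎
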